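# HIDDEN KNOCK-OUT BARRIERS IN IMPORTANCE SAMPLING FOR AMERICAN OPTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An approximation to the value function of an American option defines an importance sampling measure and a dual upper bound. In this paper we ask what the resulting simulation computes when the approximation is not smooth and the exercise dates become dense. We work in the multi-dimensional Black–Scholes model, with bounded continuous payoffs and approximations bounded away from zero and infinity. For measurable approximations whose roughness does not change with time, and a slowly growing number of paths, the estimator converges to the price of a knock-out option while its estimated standard error tends to zero. The barrier is determined by a Sobolev condition and does not depend on the accuracy of the approximation. For truncated basis functions, $N$ dates and $e^{c\sqrt N}$ paths, the knock-out occurs when a weighted local time exhausts a budget proportional to $c$. In-the-money jumps also make the dual bound grow like $\sqrt N$. For a single jump and a put-type exercise rule we find the exact exponential growth rate of the variance. A simple modification of the sampler removes these effects for truncated bases.

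## 1 INTRODUCTION

Pricing an American option by simulation usually involves approximating its value function by a combination of basis functions. Bolia, Glasserman and Juneja (2004), hereafter BGJ, observe that biasing each transition density by the exact value function gives a zero-variance estimator. They substitute the approximation to get a practical sampler, whose likelihood ratio also gives the multiplicative dual bound of Jamshidian (2007). Juneja and Kalra (2009) develop the method further.

One experiment in BGJ is left unexplained. With smooth basis functions, the variance reduction factor moves from 6.2 to 5.3 as the number $N$ of exercise dates goes from 2 to 50. With truncated basis functions, introduced to improve the fit, it falls from 33.2 to 0.6. Their error bound is exponential in $N$ and depends only on the uniform relative error, so it cannot distinguish a smooth fit from a rough one. This suggests a question: how rough may the approximation be if the method is to survive the American limit, and what does the simulation compute when it is rougher?

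We answer this question in the Black–Scholes model, under the assumptions of Section 2.

- A measurable approximation with a fixed roughness profile determines a knock-out time $\zeta$. With slowly growing sample sizes, the simulation prices the option that dies at $\zeta$. In one dimension the barrier is the set of points near which the profile is not in $H^1$. Even a square-root cusp is a barrier (Proposition 1).
- For truncated bases we identify the limit on the scale $\log(\text{number of paths})\asymp\sqrt N$. With polynomially many paths and nonzero jumps, the option is knocked out on leaving its initial cell (Proposition 2).
- The dual bound stays bounded under an $H^1$ condition. It diverges if local $H^1$ regularity fails at an in-the-money point, and does so at rate $\sqrt N$ for jumps (Proposition 3).
- In one dimension, a jump of logarithmic size $\delta$ in the continuation region of a put-type rule makes the variance exponential in $N$. The rate is of order $\delta^4$ for small $\delta$ (Proposition 4).

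Chen and Glasserman (2007) study the bias and variance of the multiplicative dual as the horizon grows. Here the horizon is fixed and the growth is caused by roughness. The same change of measure underlies twisted particle filters, whose passage to a controlled diffusion is studied by Lu and Wang (2024). Bezemek and Heldman (2022) discuss the effect of regularity on importance sampling for diffusions, in a setting where the control is discontinuous. We know of no earlier identification of the limits above.

Several of our tools are borrowed. Lemma 2 is a version of the truncation argument of Chatterjee and Diaconis (2018); Beh et al. (2026) give a general necessary and sufficient condition for consistency. Lemma 3 follows Bourgain, Brezis and Mironescu (2001), and we use the local time approximation of Jacod (1998). Local time also governs the likelihood of skew Brownian motion (Lejay, Mordecki and Torres 2014). The role of $H^1$ has precedents in quadratic covariation (Föllmer and Protter 2000) and in one-dimensional stochastic exponentials (Mijatović and Urusov 2012).

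Section 2 sets up the framework. Section 3 identifies the reported price, and Section 4 treats the dual bound and the variance. Section 5 gives the modified sampler.

## 2 MATHEMATICAL FRAMEWORK

After a linear change of variables, the log-prices under the risk-neutral measure $P$ are
$$X(t)=x_0+\mu t+W(t),\qquad t\ge0,$$
where $W$ is a standard Brownian motion in $\mathbb R^d$. Let $(P_t)$ be the semigroup of $X$. Fix the expiry $T$ and put $\Delta=T/N$, $t_n=n\Delta$, $X_n=X(t_n)$ and $\mathcal F_n=\sigma(X_0,\dots,X_n)$. The one-step density is $f(x,y)$.

The discounted payoff $g(t,x)\ge0$ is bounded and continuous, and $g_n=g(t_n,X_n)$. The value function at date $n$ is $J_n$. We evaluate exercise rules $\tau_N\le N$, which are $(\mathcal F_n)$-stopping times such that $\Delta\tau_N\to\tau$ in probability for some random time $\tau$. Their values tend to $EG$, where $G=g(\tau,X(\tau))$.

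Limits are taken as $N\to\infty$. The positive constants $c,C$ do not depend on $N$ and may change from line to line. We write $\Phi$ for the standard normal distribution function.

### 2.1 Importance Sampling and Dual Estimators

Let $h_1,\dots,h_N$ be Borel approximations to $J_1,\dots,J_N$, with $|\log h_n|\le B$ for all $n$ and $N$. The BGJ measure $\tilde P$ and its likelihood ratio are given by
$$\tilde f_{n-1}(x,y)=\frac{f(x,y)h_n(y)}{P_\Delta h_n(x)},\qquad L_n=\prod_{i=1}^n\frac{P_\Delta h_i(X_{i-1})}{h_i(X_i)}.\tag{1}$$
The estimator $\hat J_N$ averages $M_N$ independent copies of $Y_N=L_{\tau_N}g_{\tau_N}$ drawn under $\tilde P$. It is unbiased for $Eg_{\tau_N}$. The dual upper bound is
$$U_N=\tilde E\max_{n\le N}L_ng_n .$$

We say that the simulation *reports* a number $v$ if $\hat J_N\to v$ and the usual estimated standard error tends to zero, both in probability. The confidence intervals then shrink to $v$.

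### 2.2 Two Classes of Approximations

**Assumption R (fixed roughness profile).** There is a bounded Borel function $u$, Lipschitz near $x_0$, such that
$$|\log h_n(x)-\log h_n(y)|+|x-y|\quad\text{and}\quad|u(x)-u(y)|+|x-y|$$
are within constant factors of each other, uniformly in $x,y,n,N$.

This holds if $\log h_n-u$ is uniformly Lipschitz. For example, suppose $g$ is uniformly Lipschitz in $x$ and bounded away from zero. Then so is $J_n$, by translation invariance, and $h_n=J_ne^{u}$ satisfies R. Scaling $u$ makes the relative error as small as we like.

**Assumption T (truncated basis functions).** There is a finite partition of $\mathbb R^d$ into Borel cells $\mathcal C_j$. Their boundaries lie in finitely many distinct hyperplanes $H_i$, none of which contains $x_0$. On $\mathcal C_j$ we have $\log h_n(x)=v_j(t_n,x)$, where $v_j$ is bounded and continuous on $[0,T]\times\mathbb R^d$ and $\Lambda$-Lipschitz in $x$.

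### 2.3 Likelihood Ratios and Sample Averages

Define
$$k_n=E[\log(L_n/L_{n-1})\mid\mathcal F_{n-1}],\qquad K_n=\sum_{i\le n}k_i,\qquad S_n=\log L_n-K_n .$$
Then $S$ is a $P$-martingale with conditional variances $\sigma_n^2=\operatorname{Var}(\log h_n(X_n)\mid\mathcal F_{n-1})$.

**Lemma 1**

(a) *We have $c\sigma_n^2\le k_n\le C\sigma_n^2$ and $E\max_nS_n^2\le CEK_N$.*

(b) *For $y>0$, $P(|S_n|>y+K_n/2\text{ for some }n\le N)\le C/y$.*

(c) *For functions $w_i$ bounded by $B'$, let*
$$R_n=\sum_{i\le n}(w_i(X_i)-w_i(X_{i-1}))^2,\qquad V_n=\sum_{i\le n}\operatorname{Var}(w_i(X_i)\mid\mathcal F_{i-1}).$$
*Then $P(R_n\le r\text{ and }V_n>y\text{ for some }n)\le(r+4B'^2)/y$.*

**Proof** Let $m(s)=\log E[h_n(X_n)^s\mid\mathcal F_{n-1}]$. Then $k_n=m(1)-m'(0)=\int_0^1(1-s)m''(s)\,ds$. Here $m''(s)$ is the variance of $\log h_n(X_n)$ under a tilted law whose density lies in $[e^{-2B},e^{2B}]$. This and Doob's inequality give (a).

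For (b), stop $S$ just before the predictable process $K$ exceeds $2^jy$. By Kolmogorov's inequality,
$$P(K_n\le2^jy\text{ and }|S_n|>2^{j-2}y\text{ for some }n)\le C2^{-j}/y .$$
The union of these events over $j\ge0$ contains the event in (b).

For (c), stop when $R$ first exceeds $r$. The stopped $V$ has expectation at most that of the stopped $R$, which is at most $r+4B'^2$. Apply Markov's inequality. □

By (b), at any random indices and on any event, $\log L$ is tight if $K$ is tight. Likewise $\log L$ tends to $+\infty$ in probability if $K$ does.

**Lemma 2** *Let $M_N\to\infty$ and let $F$ be an event. Suppose that, in $P$-probability, $L_{\tau_N}/M_N$ tends to $0$ on $F\cap\{G>0\}$ and to $\infty$ on $F^c\cap\{G>0\}$. Then the simulation reports $E[G;F]$.*

**Proof** Write $Y=Y_N$ and $M=M_N$. Changing measure and using bounded convergence,
$$M\tilde P(Y>M)+M^{-1}\tilde E[Y^2;Y\le M]=E\big[g_{\tau_N}\min(M/Y,\,Y/M)\big]\to0 .$$
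By the first term, with probability tending to one no sample changes when $Y$ is replaced by $Y1\{Y\le M\}$. By the second, the average of the truncated samples has vanishing variance, and their sum of squares divided by $M^2$ tends to zero in probability. Their mean is $E[g_{\tau_N};Y\le M]$, which tends to $E[G;F]$. □

## 3 THE PRICE REPORTED BY THE SIMULATION

### 3.1 General Approximations

Suppose that R holds. Let $H^1$ be the space of functions in $L^2(\mathbb R^d)$ with gradient in $L^2$, and put
$$\mathcal D=\{\psi\in H^1:\ \psi\ge0,\ u\psi\in H^1\}.$$
Every $\psi\in H^1$ has a version that is almost surely continuous along Brownian paths, for almost every starting point (Fukushima, Oshima and Takeda 2011, Theorems 2.1.3 and 4.2.2). We always use this version. By the Markov property and Girsanov's theorem, $t\mapsto\psi(X(t))$ is almost surely continuous on $(0,\infty)$.

Define the *knock-out time* $\zeta$ by
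$$\zeta_\psi=\inf\{t>0:\psi(X(t))=0\},\qquad\zeta=\operatorname*{ess\,sup}_{\psi\in\mathcal D}\zeta_\psi .$$
It does not change when $u$ is multiplied by a nonzero constant. Since $\mathcal D$ is closed under addition, there are $\psi_j\in\mathcal D$ with $\zeta_{\psi_j}\uparrow\zeta$, so $\zeta$ is a stopping time of the augmented filtration of $X$. A bump function near $x_0$ shows that $\zeta>0$. Moreover, for each $\psi\in\mathcal D$,
$$\psi(X(\zeta))=0\quad\text{a.s. on }\{\zeta<\infty\},\tag{2}$$
since otherwise $\zeta_{\psi_j+\psi}>\zeta$ with positive probability for some $j$.

If $u\in H^1_{\rm loc}$, bump functions show that $\zeta=\infty$. If $d=1$, then $\zeta$ is the hitting time of the closed set of points near which $u$ is not in $H^1$. Indeed, bump functions supported off this set lie in $\mathcal D$, while each $\psi\in\mathcal D$ is continuous and $u=(u\psi)/\psi$ is in $H^1$ near any point where $\psi>0$. For example, $u(x)=\epsilon\min(1,|x-b|^\alpha)$, with $\epsilon,\alpha>0$ and $b\ne x_0$, puts a barrier at $b$ exactly when $\alpha\le1/2$.

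Let $\Xi=X_1-X_0$ and define
$$\Gamma w(x)=\operatorname{Var}w(x+\Xi),\qquad\mathcal E(w)=\tfrac12\int E\big(w(x+\Xi)-w(x)\big)^2dx .$$
For $w\in L^2$ we have $\mathcal E(w)=\langle w,w-P_\Delta w\rangle$. For $w\in H^1$ we have $\mathcal E(w)\le C\Delta\|\nabla w\|_2^2$.

**Lemma 3** *Suppose that along a subsequence $0\le\psi_N\to\psi$ weakly in $L^2$ and $\mathcal E(\psi_N)+\int\psi_N^2\,\Gamma u\le C\Delta$. Then $\psi\in\mathcal D$.*

**Proof** Centering at $\psi_N(x)P_\Delta u(x)$ gives
$$\Gamma(u\psi_N)(x)\le2\|u\|_\infty^2E\big(\psi_N(x+\Xi)-\psi_N(x)\big)^2+2\psi_N(x)^2\,\Gamma u(x).$$
Hence, for both $w_N=\psi_N$ and $w_N=u\psi_N$, Plancherel's identity gives
$$\int\frac{1-e^{-\Delta|\omega|^2}}{\Delta}|\hat w_N(\omega)|^2d\omega=\frac1\Delta\int\Gamma w_N\le C .$$
The multiplier tends to $|\omega|^2$ uniformly on balls. By weak lower semicontinuity on each ball, the weak limit $w$ satisfies $\int|\omega|^2|\hat w|^2\le C$. □

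**Proposition 1** *Suppose that R holds and $P(\tau=\zeta)=0$.*

(a) *Under $P$, $\log L_{\tau_N}$ is tight on $\{\tau<\zeta\}$ and tends to $+\infty$ in probability on $\{\tau>\zeta\}$.*

(b) *There is a sequence $M_N^*\to\infty$ such that, whenever $M_N\to\infty$ and $M_N\le M_N^*$, the simulation reports $E[G;\tau<\zeta]$.*

(c) *The simulation reports $EG$ for every sequence $M_N\to\infty$ if and only if $E[G;\tau>\zeta]=0$.*

**Proof** For all $t\ge0$ let $D_N(t)=\sum_{t_i\le t}\Gamma u(X_i)$. A variance is half the mean squared difference of two independent copies. So R and Lemma 1(a) show that $1+K_n$ and $1+D_N(t_n)$ are within constant factors for $n\le N$.

We show that, for each $t>0$, $D_N(t)$ is tight on $\{t<\zeta\}$ and diverges in probability on $\{t>\zeta\}$. Part (a) then follows from monotonicity and Lemma 1(b), by placing a rational $t$ between $\tau$ and $\zeta$.

*Step 1: tightness before $\zeta$.* Given $\eta>0$, choose $s\in(0,t)$, $\psi\in\mathcal D$ and $a>0$ so that the following hold on $\{t<\zeta\}$, outside an event of probability $\eta$:

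- up to time $2s$, the path stays in a ball on which $u$ is Lipschitz;
- $\psi(X(r))>a$ for all $r\in[s,t]$.

Let $w=u\min(\psi/a,1)$. The map $(p,q)\mapsto q/\max(p,a)$, clipped to $[-\|u\|_\infty,\|u\|_\infty]$, is Lipschitz and vanishes at the origin. It sends $(\psi,u\psi)$ to $w$, so $w\in H^1$. The density of $X(r)$ is at most $(2\pi s)^{-d/2}$ for $r\ge s$, and therefore
$$E\sum_{s\le t_{i-1}<t_i\le t}\big(w(X_i)-w(X_{i-1})\big)^2\le\frac{2t}{\Delta}(2\pi s)^{-d/2}\mathcal E(w)\le C .$$
On the event described, $u=w$ along the path during $[s,t]$. The earlier squared increments of $u$ are at most $C|X_i-X_{i-1}|^2$. Thus $\sum_{t_i\le t}(u(X_i)-u(X_{i-1}))^2$ is tight on $\{t<\zeta\}$. By Lemma 1(c), so is $D_N(t)$.

*Step 2: a limiting element of $\mathcal D$.* Fix $\theta\in(0,1]$, let $\gamma(x)=e^{-|x|^2}$, and define
$$\phi_N(x)=\Delta\sum_{n\ge0}E_x\Big[\gamma(X_n)\prod_{i=0}^n\big(1+\Delta+\theta\,\Gamma u(X_i)\big)^{-1}\Big].$$
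Then $0\le\phi_N\le1$, $\|\phi_N\|_2\le\|\gamma\|_2$, and
$$(1+\Delta+\theta\,\Gamma u)\phi_N=\Delta\gamma+P_\Delta\phi_N.\tag{3}$$
Taking the inner product with $\phi_N$ gives $\mathcal E(\phi_N)+\theta\int\phi_N^2\,\Gamma u\le\Delta\|\gamma\|_2^2$. By Lemma 3, every weak limit point $\phi$ lies in $\mathcal D$.

Drop the term $\theta\,\Gamma u$ from (3), iterate the resulting inequality $\lfloor t/\Delta\rfloor$ times, and pass to the weak limit. For each $t$ this gives
$$\phi\le\int_0^te^{-r}P_r\gamma\,dr+e^{-t}P_t\phi\quad\text{a.e.}$$
Hence $e^{-t}\phi(X(t))+\int_0^te^{-r}\gamma(X(r))\,dr$ is a bounded continuous submartingale for $t>0$. For $s>0$, optional stopping and (2) give
$$e^{-s}E[\phi(X(s));\zeta>s]\le E\Big[\int_s^\zeta e^{-r}\gamma(X(r))\,dr;\ \zeta>s\Big].\tag{4}$$

*Step 3: divergence after $\zeta$.* Let $m=\lceil s/\Delta\rceil$, and let $p\in L^2$ be the density of $X(s)$ on $\{\zeta>s\}$. Along a subsequence with weak limit $\phi$,
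$$E[\phi_N(X_m);\zeta>s]=\langle p,P_{t_m-s}\phi_N\rangle\to\langle p,\phi\rangle=E[\phi(X(s));\zeta>s].$$
On the other hand, the Markov property and $(1+z)^{-1}\ge e^{-z}$ give
$$e^{-s}E[\phi_N(X_m);\zeta>s]\ge E\Big[\int_s^\infty e^{-r-\theta D_N(r)}\gamma(X(r))\,dr;\ \zeta>s\Big]-o(1).$$
Every subsequence of $(\phi_N)$ has a weakly convergent subsequence. So the upper limit of the last expectation is at most the right side of (4). Subtracting the integral over $(s,\zeta)$ and using $\theta\le1$, we obtain
$$\limsup_NE\Big[\int_\zeta^\infty e^{-r-D_N(r)}\gamma(X(r))\,dr;\ \zeta>s\Big]\le\int_0^\infty e^{-r}\sup_NE\big[1-e^{-\theta D_N(r)};\ r<\zeta\big]dr .$$
By Step 1 the right side tends to zero as $\theta\downarrow0$. The left side does not involve $\theta$, so it is zero for every $s>0$. Since $\zeta>0$, $\gamma>0$ and $D_N$ is nondecreasing, $D_N(t)\to\infty$ in probability on $\{t>\zeta\}$. This proves (a).

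Choose $M_N^*\to\infty$ so slowly that $L_{\tau_N}/M_N^*$ still diverges in probability on $\{\tau>\zeta\}$. Lemma 2 gives (b), and hence the necessity in (c). If $G=0$ a.s. on $\{\tau>\zeta\}$, Lemma 2 applies to every $M_N\to\infty$, which gives the sufficiency. □

### 3.2 Truncated Basis Functions

Under T the dependence on the number of paths can be made explicit. Let $y_i(x)$ be the signed distance from $x$ to $H_i$. Let $\ell_i$ be the local time (occupation density) of $y_i(X)$ at zero. For $x$ on exactly one hyperplane, let $\delta(t,x)$ be the absolute difference between the values $v_j(t,x)$ on its two sides. Almost surely $X$ never meets two hyperplanes at once. Define
$$\Psi(\delta,z)=\log\big(1+(e^\delta-1)\Phi(z)\big)-\delta\Phi(z),\qquad\kappa(\delta)=\int_{\mathbb R}\Psi(\delta,z)\,dz,$$
$$A(t)=\sum_i\int_0^t\kappa\big(\delta(s,X(s))\big)\,d\ell_i(s).$$
The function $\kappa$ is even, and is positive for $\delta\ne0$ by Jensen's inequality. Since $\int\Phi(1-\Phi)=\pi^{-1/2}$, we have $\kappa(\delta)\sim\delta^2/(2\sqrt\pi)$ as $\delta\to0$.

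**Lemma 4** *Under T, $\max_{n\le N}|\sqrt\Delta\log L_n-A(t_n)|\to0$ in $P$-probability. Also $EK_N\le C\sqrt N$ and $E\max_n(\log L_n)^2\le CN$.*

**Proof** Put $z_{i,n}=y_i(X_n)/\sqrt\Delta$. A step that crosses no hyperplane stays in one cell, so Lemma 1(a) gives
$$k_{n+1}\le C\Delta+C\sum_ie^{-z_{i,n}^2/4}.\tag{5}$$
Therefore $E[k_j\mid\mathcal F_{n-1}]\le C\Delta+C(j-n+1)^{-1/2}$ for $j\ge n$. This gives $EK_N\le C\sqrt N$ and $EK_N^2\le2E\sum_{n\le j}k_nk_j\le CN$. By Lemma 1(a), the moment bound follows and $\sqrt\Delta\max_n|S_n|\to0$ in $L^2$. It remains to find the limit of $\sqrt\Delta K$.

For bounded integrable Borel $q$, Theorem 1.1 of Jacod (1998) states that
$$\sqrt\Delta\sum_{t_n<t}q(z_{i,n})\to\ell_i(t)\int q\tag{6}$$
in probability, uniformly for $t\le T$. By passing to subsequences, we may suppose that this holds almost surely for any given countable family of functions $q$.

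Fix a path. There is $\rho>0$ such that no ball of radius $\rho$ centered on the path meets two hyperplanes. The signed jump across $H_i$, evaluated at $(t,X(t))$, is then continuous on $\{t\le T:|y_i(X(t))|\le\rho/2\}$. Extend it to a continuous function $\delta_i$ on $[0,T]$.

Fix an integer $r$ and suppose that $|z_{i,n}|\le r$. On the ball of radius $\rho$ about $X_n$, off $H_i$,
$$\log h_{n+1}(y)=\text{constant}+\delta_i(t_n)1\{y_i(y)>0\}+O(|y-X_n|)+o(1).$$
Hence $k_{n+1}=\Psi(\delta_i(t_n),z_{i,n})+o(1)$, uniformly over such $n$. By (6) there are $O(\Delta^{-1/2})$ such steps.

Now $\Psi$ is 1-Lipschitz in $\delta$, and $\delta_i$ is a uniform limit of step functions with rational values. So (6) shows that the contribution of these steps to $\sqrt\Delta K$ up to time $t$ tends to
$$\sum_i\int_0^t\int_{-r}^r\Psi(\delta_i(s),z)\,dz\,d\ell_i(s).$$
By (5) and (6), the other steps contribute at most $C\sum_i\ell_i(T)\int_{|z|>r}e^{-z^2/4}dz$ in the limit. Let $r\to\infty$. The convergence is uniform in $t$ because $K$ is monotone and $A$ is continuous. □

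Let $\zeta_0$ be the first time that $X$ reaches the boundary of its initial cell.

**Proposition 2** *Suppose that T holds and $M_N\to\infty$.*

(a) *If $\sqrt\Delta\log M_N\to a\in(0,\infty]$ and $P(A(\tau)=a)=0$, the simulation reports $E[G;A(\tau)<a]$.*

(b) *Suppose that $P(\tau=\zeta_0)=0$ and that $\delta(\zeta_0,X(\zeta_0))>0$ a.s. on $\{\zeta_0<T\}$. If $\log M_N=o(\sqrt N)$, the simulation reports $E[G;\tau<\zeta_0]$.*

(c) *If $E[G;A(\tau)>a]>0$ for every finite $a$, then $\hat J_N\to EG$ in probability if and only if $(\log M_N)/\sqrt N\to\infty$.*

**Proof** Lemma 4 gives $\sqrt\Delta\log L_{\tau_N}\to A(\tau)$, so (a) follows from Lemma 2.

In (b), local time increases immediately after $\zeta_0$. Thus $A(\tau)>0$ and $L_{\tau_N}/M_N\to\infty$ on $\{\tau>\zeta_0\}$. Before $\zeta_0$ the squared increments of $\log h_n$ along the path are at most $\Lambda^2|X_n-X_{n-1}|^2$. By Lemma 1, $\log L_{\tau_N}$ is tight on $\{\tau<\zeta_0\}$. Apply Lemma 2.

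The sufficiency in (c) is (a) with $a=\infty$. For the necessity, suppose that $\sqrt\Delta\log M_N\le a-1$ along a subsequence. By Markov's inequality, with probability tending to one no sampled path has $\sqrt\Delta\log L_{\tau_N}>a$. Setting the contribution of such paths to zero gives an estimator whose mean has upper limit at most $E[G;A(\tau)\le a]<EG$. By Fatou's lemma it cannot converge to $EG$. □

For an explicit case, take $d=1$, $\mu=0$, $g=1$, $\tau=T$, and one jump of constant size $\delta>0$ at distance $b$ from $x_0$. The local time has the law of $(|W(T)|-b)^+$. The fraction of the value lost in (a) is therefore
$$2\Phi\Big(-\frac{b+a/\kappa(\delta)}{\sqrt T}\Big),$$
which is positive for every finite $a$.

Proposition 2 remains true if the continuous functions $v_j$ are only locally Lipschitz in $x$, uniformly in $t$, and satisfy $v_j\le C(1+|x|)$. To see this, compose them with the projection onto the ball of radius $2r$. On paths that stay in the ball of radius $r$, this changes $\log L_n$ by $O(Ne^{-c/\Delta})$. The convergence and tightness used in the proof therefore persist, and Lemma 2 needs no bound on $h_n$.

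This extension covers the truncated log-quadratic basis of BGJ, provided the weights are positive continuous functions of time. In their example the stock starts at 36, in the cell $(35,40)$. Under the hypotheses of (b), the simulation reports the value of the put knocked out at 35 and 40.

## 4 THE DUAL BOUND AND THE VARIANCE

### 4.1 Dual Estimator

**Proposition 3**

(a) *Under R, if $u\in H^1_{\rm loc}$ and $\nabla u\in L^2+L^\infty$, then $\sup_NU_N<\infty$.*

(b) *Under R, suppose that $g(t,x)>0$ for some $(t,x)$ and that $u$ is not in $H^1$ on any ball about $x$. Then $U_N\to\infty$.*

(c) *Under T, suppose that $\bar\delta=\sup\delta>0$, and let $I=E\int_0^Tg(t,X(t))\,dA(t)$. Then*
$$\frac{1-e^{-\bar\delta}}{\bar\delta}\,I\le\liminf\sqrt\Delta\,U_N\le\limsup\sqrt\Delta\,U_N\le I .$$

**Proof** Suppose first that $\inf g>0$. Let $Z_n=\max_{i\le n}L_ig_i$ and $r_n=\log(Z_n/Z_{n-1})$. Then $Z_n-Z_{n-1}=L_ng_n(1-e^{-r_n})$. Changing measure term by term gives
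$$U_N=g_0+E\sum_{n=1}^Ng_n(1-e^{-r_n}).\tag{7}$$
Write $U_N[g]$ to show the dependence on the payoff. For every $g\ge0$, (7) and Lemma 1(a) give
$$U_N[g]\le\|g\|_\infty U_N[1],\qquad U_N[1]\le1+E\max_n\log L_n\le C(1+EK_N).\tag{8}$$

(a) The Gaussian Poincaré inequality gives $\Gamma u\le\Delta P_\Delta|\nabla u|^2$. Hence
$$EK_N\le C+C\sup_{0<t\le T}E|\nabla u(X(t))|^2 .$$
The supremum is finite, since $\nabla u$ is bounded near $x_0$ and the densities of $X(t)$ are uniformly bounded away from $x_0$. Apply (8).

(b) Choose $0<s<s'<T$ and a ball $O$ about $x$ with $g\ge c$ on $[s,s']\times O$. Let $m=\lceil s/\Delta\rceil$, and let $\nu$ be the first $n\ge m$ with $X_n\notin O$ or $t_n>s'$. Since $L_n\le e^{2B}L_{n-1}$,
$$\max_nL_ng_n\ge c\Big(\max_{m\le n\le\nu}L_n-L_m\Big).$$
Telescope the right side as in (7). The logarithmic increments of the maximum are at most $2B$, and $1-e^{-r}\ge cr$ on $[0,2B]$. Therefore
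$$U_N\ge cE\log(L_\nu/L_m)=cE(K_\nu-K_m).$$

Let $O'$ be a smaller concentric ball. For $t_n\in[(s+s')/2,s']$, the density of $X_n$ on $\{\nu>n\}$ is bounded below on $O'$. This is because it dominates the density of the process killed on leaving $O$ after time $s$. By R and Lemma 1(a),
$$U_N\ge\frac c\Delta\int_{O'}\Gamma u-C .$$
Let $\chi\ge0$ be smooth, supported in $O'$ and equal to one near $x$. If $U_N$ were bounded along a subsequence, Lemma 3 with $\psi_N=\chi$ would give $u\chi\in H^1$, a contradiction.

(c) Let $\inf g>0$. Then $\log Z_n=\max_{i\le n}\log L_i+O(1)$. By Lemma 4, the measures with mass $\sqrt\Delta\,r_n$ at $t_n$ converge weakly in probability to $dA$, and their total masses are bounded in $L^2$. Thus
$$\sqrt\Delta\sum_ng_nr_n\to\int_0^Tg(t,X(t))\,dA(t)\quad\text{in }L^1 .$$
The upper bound follows from (7) and $1-e^{-r}\le r$.

Almost surely, for large $N$, each ball of radius $\Delta^{1/3}$ about $X_{n-1}$ contains $X_n$ and meets at most one hyperplane. Off the hyperplane, $\log h_n$ oscillates by at most $\bar\delta+o(1)$ on this ball, and the ball carries all but $o(1)$ of the one-step law. Hence $\limsup_N\max_nr_n\le\bar\delta$. Since $(1-e^{-r})/r$ is decreasing, Fatou's lemma gives the lower bound.

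For general $g$, use $U_N[g]\le U_N[g+\eta]\le U_N[g]+\eta U_N[1]$ and let $\eta\downarrow0$. □

When $I>0$, the dual bound eventually exceeds the trivial bound $\|g\|_\infty$, however small the jumps are. By contrast, the additive dual built from the martingale $\sum_n(h_n(X_n)-P_\Delta h_n(X_{n-1}))$ is $O(N^{1/4})$ under T, by Doob's inequality and Lemma 4.

### 4.2 Growth Rate of the Variance

We now take $d=1$ and a single jump:
$$\log h_n(x)=v(t_n,x)+\delta1\{x>b\},\qquad\delta\ne0,$$
where $v$ is bounded, continuous and uniformly Lipschitz in $x$. Let $\tau_N$ be the first $n$ with $X_n\le\beta(t_n)$, or $N$ if there is none. We assume that $\beta$ is continuous and strictly increasing, that $\beta(0)<\min(x_0,b)$, and that $g(t,\beta(t))>0$ for $t<T$. The jump lies in the continuation region until time
$$t^*=\sup\{t\le T:\beta(t)<b\}.$$

Let $h(z)=e^{\delta1\{z>0\}}$, and let $\Pi$ be convolution with the standard normal density. Define
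$$\mathcal K\phi=(\Pi h)\,\Pi(\phi/h)\quad\text{on }L^2(\mathfrak m),\qquad\mathfrak m(dz)=\frac{dz}{h\,\Pi h}.$$
Since $\langle\mathcal K\phi,\psi\rangle_{\mathfrak m}=\int(\psi/h)\,\Pi(\phi/h)\,dz$, this operator is self-adjoint and positive semidefinite. Let $\lambda(\delta)$ be its norm.

**Proposition 4** *In this setting $\lambda(\delta)>1$, and*
$$\frac1N\log\operatorname{Var}_{\tilde P}(Y_N)\to\frac{t^*}{T}\log\lambda(\delta).$$
*Moreover $\log\lambda(\delta)\sim\delta^4/(2\pi)$ as $\delta\to0$.*

**Proof** *The norm.* Let $q=\Phi(1-\Phi)$ and
$$\mathcal Q_h(\phi)=\frac12\iint\frac{(\phi(z)-\phi(z'))^2}{h(z)h(z')}\,\Phi'(z-z')\,dz\,dz' .$$
Since $(\Pi h)\,\Pi(1/h)=1+4\sinh^2(\delta/2)\,q$, we have
$$\lambda-1=\sup_{\phi\ne0}\frac{4\sinh^2(\delta/2)\int q\phi^2\,d\mathfrak m-\mathcal Q_h(\phi)}{\int\phi^2\,d\mathfrak m}.\tag{9}$$
Take $\phi=e^{-\alpha|z|}$. Then $\int\phi^2=1/\alpha$ and $\mathcal Q_1(\phi)\le\frac12\|\phi'\|_2^2=\alpha/2$, while $\int q\phi^2\to\pi^{-1/2}$ as $\alpha\to0$. Small $\alpha$ gives $\lambda>1$. As $\delta\to0$, the weights involving $h$ in (9) are $1+O(\delta)$. The choice $\alpha=\delta^2/\sqrt\pi$ then gives $\lambda-1\ge(1+o(1))\alpha^2/2$.

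For the reverse bound, let $\|\phi\|_2=1$, $Q=\mathcal Q_1(\phi)$ and $\psi=\Pi\phi$. Plancherel's identity gives $\|\phi-\psi\|_2^2\le Q$ and $\|\psi'\|_2^2\le2Q$. Hence $\|\psi\|_\infty^2\le\|\psi\|_2\|\psi'\|_2\le\sqrt{2Q}$, and
$$\int q\phi^2\le(1+|\delta|)\sqrt{2Q/\pi}+(1+1/|\delta|)Q .$$
The numerator in (9) is thus at most
$$(1+O(\delta))\,\alpha\sqrt{2Q}-(1+O(\delta))\,Q\le(1+O(\delta))\,\alpha^2/2 .$$
Since $\alpha^2/2=\delta^4/(2\pi)$, the last claim follows.

The mean of $Y_N$ is bounded and $t^*\log\lambda>0$. It therefore suffices to find the growth rate of $\tilde EY_N^2=E[L_{\tau_N}g_{\tau_N}^2]$. Put $z_n=(X_n-b)/\sqrt\Delta$. Let $E^0$ and $L^0$ refer to the case $\mu=0$, $v=0$, so that $E^0[L_n^0\phi(z_n)]=\mathcal K^n\phi(z_0)$. Restoring $\mu$ and $v$ changes each one-step weight and density by a factor
$$\exp O\big(\sqrt\Delta+|X_n-X_{n-1}|\big).\tag{10}$$

*Upper bound.* Fix $\eta>0$ and let $m=\min(N,\lceil(t^*+\eta)/\Delta\rceil)$. If $m<N$, a path not yet exercised at a date $n\ge m$ is a fixed distance above $b$. Its next weight then has conditional mean $1+o(1)$, uniformly. Since $L$ is a $P$-submartingale,
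$$EL_{\tau_N}\le e^{o(N)}EL_{\tau_N\wedge m}\le e^{o(N)}EL_m .$$

The operator $\mathcal K$ is bounded from $L^2$ to $L^\infty$. Splitting according to whether $|z_m|\le N^2$ gives
$$E^0L_m^0\le CN\lambda^m+Ce^{|\delta|N-cN^3}.$$
Let $\Sigma=\sum_{n\le N}|X_n-X_{n-1}|$. Then $E^0e^{a\Sigma}=e^{O(\sqrt N)}$ for every fixed $a$, and $L_m^0\le e^{|\delta|N}$. By (10) and Hölder's inequality, for every $p>1$,
$$EL_m\le e^{O(\sqrt N)}\big(e^{(p-1)|\delta|N}E^0L_m^0\big)^{1/p}.$$
Let $N\to\infty$, then $p\downarrow1$, then $\eta\downarrow0$.

*Lower bound.* Fix a small $\eta>0$. Choose $r$ and a bounded $\phi\ge0$, supported in $[-r,r]$, with $\|\phi\|_{\mathfrak m}=1$ and $\langle\phi,\mathcal K\phi\rangle_{\mathfrak m}\ge\lambda-\eta$. Let $\mathcal K_r=1_{[-r,r]}\mathcal K1_{[-r,r]}$. The spectral theorem and Jensen's inequality give $\langle\phi,\mathcal K_r^n\phi\rangle_{\mathfrak m}\ge(\lambda-\eta)^n$.

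Put $n_1=\lfloor\eta/\Delta\rfloor$ and $n_2=\lfloor(t^*-2\eta)/\Delta\rfloor$. Keep only the paths that do the following:

1. Before date $n_1$, they stay within $\sqrt\Delta$ of the line from $(0,x_0)$ to $(t_{n_1},b)$.
2. For $n_1\le n\le n_2$, they satisfy $|z_n|\le r$.
3. For the next $n_1$ dates, they stay within $\sqrt\Delta$ of the line from $(t_{n_2},b)$ to $(t_{n_2+n_1},\beta(0)-1)$.

For large $N$ these paths are exercised in the third stage, by time $t^*-\eta$ and within $o(1)$ of the boundary. So $g_{\tau_N}$ is bounded below by a positive constant.

The lines move by $o(\sqrt\Delta)$ per step. Each step of the first and third stages thus has conditional probability bounded below by an absolute constant, and weight at least $e^{-2B}$. The exceptions are the steps into and out of $[-r,r]$, whose densities in the $z$ scale are bounded below by a constant depending on $r$. In the second stage the factors (10) multiply to $e^{O(\sqrt N)}$. Consequently
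$$E[L_{\tau_N}g_{\tau_N}^2]\ge e^{-C\eta N-o(N)}\langle\phi,\mathcal K_r^{\,n_2-n_1}\phi\rangle_{\mathfrak m}\ge e^{-C\eta N-o(N)}(\lambda-\eta)^{n_2-n_1},$$
with $C$ independent of $\eta$ and $r$. Let $N\to\infty$ and then $\eta\downarrow0$. □

The exponential growth allowed by the BGJ bound therefore occurs with a fixed model, horizon and approximation. The variance also overstates the required sample size. By Proposition 2(a), $\exp(N^{1/2+\eta})$ paths give a consistent estimator for any $\eta>0$.

## 5 PROPOSED METHODOLOGY

Under T, the difficulty comes from comparing two different pieces within one step. We propose using the piece attached to the current cell for the whole step:
$$\tilde f_{n-1}(x,y)=\frac{f(x,y)e^{v_j(t_n,y)}}{P_\Delta e^{v_j(t_n,\cdot)}(x)},\qquad x\in\mathcal C_j,\ y\in\mathbb R^d.\tag{11}$$
This needs no refitting and no sampling from truncated distributions. In this section $\tilde P$, $L_n$, $Y_N$ and $U_N$ refer to (11). Part (b) below is a discrete counterpart of bounds for controlled diffusions (Hartmann and Richter 2024).

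**Proposition 5** *Suppose that T holds.*

(a) *For every $N$, $\tilde EY_N^2\le\|g\|_\infty^2e^{\Lambda^2T}$ and $\tilde E(\max_nL_ng_n)^2\le4\|g\|_\infty^2e^{\Lambda^2T}$. In particular, the simulation reports $EG$ whenever $M_N\to\infty$.*

(b) *Let $g$ be uniformly Lipschitz in $x$ and bounded away from zero, and let $\tau_N$ be optimal. Suppose that $|\nabla(v_j(t_n,\cdot)-\log J_n)|\le\epsilon$ a.e. within a fixed positive distance of $\mathcal C_j$, for all $j,n,N$. Then*
$$\limsup\frac{\operatorname{Var}_{\tilde P}(Y_N)}{J_0(x_0)^2}\le e^{\epsilon^2T}-1,\qquad\limsup\frac{U_N}{J_0(x_0)}\le1+2\sqrt{e^{\epsilon^2T}-1}.$$

**Proof** The conditional second moment of a one-step weight is $P_\Delta e^{v_j}\,P_\Delta e^{-v_j}$. This is at most $e^{\Lambda^2\Delta}$ by Gaussian concentration. So $\tilde EL_N^2\le e^{\Lambda^2T}$, and (a) follows from optional stopping and Doob's inequality.

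For (b), let $L^*$ be the likelihood ratio (1) with $h_n=J_n$. Then $L_n^*g_n\le J_0(x_0)$, with equality at $\tau_N$ (BGJ, Section 2.1 and Proposition 1). The ratio $L_n/L_n^*$ is a $\tilde P$-martingale with mean one.

From $x\in\mathcal C_j$, the one-step factor of this martingale has second moment $E\cosh(w(\xi)-w(\xi'))$. Here $w=v_j(t_n,\cdot)-\log J_n$, and $\xi,\xi'$ are independent draws from the zero-variance transition. Both $w$ and $\log J_n$ are uniformly Lipschitz. The density of $(\xi-x)/\sqrt\Delta$ at $z$ is therefore the standard normal density times $\exp O(\sqrt\Delta(1+|z|))$. The second moment thus equals
$$1+\Gamma w(x)+O(\Delta^{3/2})\le1+\epsilon^2\Delta+O(\Delta^{3/2}),$$
by the Gaussian Poincaré inequality. Hence $\limsup\tilde E(L_N/L_N^*)^2\le e^{\epsilon^2T}$. Optional stopping and Doob's inequality give the two claims. □

## 6 CONCLUDING REMARKS

When exercise dates are dense, a small uniform error in the value function does not make the associated importance sampler reliable. A failure of $H^1$ regularity that the paths can reach acts as a knock-out barrier, and the estimated standard error need not reveal it. For truncated bases, using one piece for each whole step removes the barrier.

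The failure results are asymptotic. They give a mechanism for the deterioration seen by BGJ, but the fitted weights of that experiment are not reported, so we do not claim to reproduce its figures. Our proofs also use the translation invariance of the log-price process. Extending them to state-dependent volatility, and to weights that are refitted during the simulation, remains open.
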